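# The Exact Delay of Conjugate Gradients after a Low-Rank Update, with Application to Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freeing an arc of a quadratic network, or deleting the redundant row of its constraints, alters the dual Hessian in a single direction. We determine what such a change can cost the conjugate gradient method. The setting is exact arithmetic, a Hessian that is fixed during each run, and the energy-norm error for the worst right-hand side. Given only that $k$ steps reduce the error by a factor $\tau\in(0,1)$ for a positive definite matrix, we find the exact worst-case error, after any number of steps, for a positive semidefinite update of rank at most $r$. There is a threshold $N_k$ such that $N_k-1$ steps may achieve arbitrarily little, while $N_k$ steps always restore the factor $\tau$. For $r=1$,
$$N_k=k\lceil\log_2k\rceil-2^{\lceil\log_2k\rceil}+2k+1 .$$
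For connected networks with $m$ nodes and fixed $\tau$, the largest factor by which deleting the redundant row can increase the iteration count is $\log_2m+\ln m/\operatorname{arccosh}(1/\tau)+O(\log\log m)$. A three-node example shows that finite termination can be lost when one arc changes status during a run.

**Keywords:** conjugate gradients, quadratic networks, low-rank update, residual polynomial, graph Laplacian

## 1. Introduction

Our starting point is the quadratic network problem
$$\text{minimize } \tfrac12x^TDx+c^Tx\ \text{ subject to } Ax=b,\ l\le x\le u, \tag{1}$$
where $D$ is positive and diagonal, and $A$ is the incidence matrix of a network with $m$ nodes. A multiplier $\lambda$ for $Ax=b$ yields a concave, piecewise quadratic dual functional $L(\lambda)$. On a piece where $F$ is the set of arcs strictly between their bounds, $-L$ has the Hessian
$$H=A_FD_{FF}^{-1}A_F^T. \tag{2}$$
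This is a graph Laplacian whose conductances are the numbers $1/d_i$.

Hager and Hearn [8] maximize $L$ by the dual active set algorithm and by conjugate gradients. Two small changes of $H$ recur in their work. Freeing an arc adds a rank-one term, and deleting the redundant row of $A$ removes one row and column. They make this deletion for the active set algorithm. They avoid it for conjugate gradients because they observed that it slows convergence. We ask exactly how much either change can cost.

On one quadratic piece, the Polak–Ribière iteration with exact line search is the linear conjugate gradient method. For a compact set $S\subset(0,\infty)$, define
$$e_N(S)=\min\Big\{\max_{y\in S}|p(y)|:\ \deg p\le N,\ p(0)=1\Big\}. \tag{3}$$
We write $e_N(H)$ when $S$ is the set of nonzero eigenvalues of $H$. By a theorem of Greenbaum [6], $e_N(H)$ is the largest relative energy-norm error after $N$ steps, taken over all consistent right-hand sides. Thus $e_N(H)^2$ is the worst relative gap in the dual objective. Given $\tau\in(0,1)$, let $K(H)$ be the least $N$ with $e_N(H)\le\tau$.

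Our main result is the identity
$$\sup e_N(H')=\frac1{T_s(1/\tau)},\qquad s=\max\Big\{0,\ 1+\Big\lfloor\frac{N-N_k}{k}\Big\rfloor\Big\}. \tag{4}$$
Here $T_s$ is the Chebyshev polynomial, and $N_k$ is an explicit integer depending on $k$ and $r$. The supremum is over positive definite $H$ of any order with $e_k(H)\le\tau$, and over all $H'$ such that $H'-H$ is positive semidefinite of rank at most $r$.

The closest earlier result concerns $\tau=0$. Farrell [5] shows that a rank-one update of a diagonalizable matrix at most doubles the number of Krylov steps needed for exact termination. Bounds for outlying eigenvalues [1], and for low-rank changes of a matrix near the identity [3], use information about the location of the spectrum. The effect of fixing one unknown in a singular system is discussed for Neumann problems in [2].

From Christiansen, Simon, and Zinchenko [4] we take the device of studying (3) through the Green's function of a polynomial preimage. Their Totik–Widom bound estimates $e_N(S)$ to within a factor that depends on $S$. To obtain an exact answer, we instead count alternation points one interval at a time.

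Section 2 defines the threshold $N_k$. Section 3 proves the upper bound, in a form that also permits rank-one terms to be subtracted. Section 4 constructs extremal spectra and completes the proof of (4). Networks are treated in Section 5, and Section 6 examines an arc that changes status during a run.

## 2. The threshold

Fix $r\ge1$. Put $n_1=1$, $N_1=r+1$, and
$$n_{j+1}=\lceil N_j/j\rceil,\qquad N_{j+1}=N_j+n_{j+1}+r. \tag{5}$$
In passing from $j$ to $j+1$, the ratio $N_j/j$ increases by an amount in $[r/(j+1),(r+1)/(j+1))$. Consequently, for $j\ge2$,
$$N_i\le i\,n_j\ \text{ for } i<j,\qquad (j-1)(n_j-1)<N_{j-1}. \tag{6}$$
The first inequality drives the upper bound, and the second drives the lower bound.

LEMMA 1. *For fixed $r$, we have $N_k=k\ln k/\ln(1+1/r)+O(k)$. If $r=1$, then*
$$N_k=k\lceil\log_2k\rceil-2^{\lceil\log_2k\rceil}+2k+1,\qquad \log_2k+1<N_k/k\le\log_2k+2 .$$

*Proof.* Let $J_n$ be the first $j$ with $N_j>nj$. For large $n$, the equality $n_j=n$ holds exactly on the nonempty range $J_{n-1}<j\le J_n$. On this range, $N_j-nj$ grows by $r$ at each step. Hence $\Delta_n=N_{J_n}-nJ_n$ lies in $(0,r]$, and
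$$\Delta_n=\Delta_{n-1}-J_{n-1}+r(J_n-J_{n-1}).$$
Thus $J_n=(1+1/r)J_{n-1}+O(1)$. Since $J_n\to\infty$, it has the exact order $(1+1/r)^n$, and the first assertion follows.

When $r=1$, the recurrence holds for all $n\ge2$, with $\Delta_n=1$ and $J_1=1$. Therefore $J_n=2^{n-1}$ and $n_j=\lceil\log_2j\rceil+1$. Summation gives the formula. With $f=\lceil\log_2k\rceil-\log_2k$, the formula reads $N_k=k(\log_2k+2+f-2^f)+1$, which yields the bounds. □

For $r=1$ the thresholds are $2,5,9,13,18,23,\dots$. The number $N_k-2k$ happens to be the worst-case number of comparisons in binary insertion sorting [9, Section 5.3.1].

## 3. An upper bound

*Bands*

We first recall some facts from [4, Section 3]. Suppose that $S$ has more than $k$ points. Let $P$ be the minimizer for $e_k(S)$, divided by $e_k(S)$. There are *alternation points* $\min S=y_0<\dots<y_k$ in $S$ with $P(y_i)=(-1)^i$.

The set $E=P^{-1}([-1,1])$ contains $S$. It is the union of $k$ real *bands*
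$$I_j=[\alpha_j,\beta_j]\subset[y_{j-1},y_j],$$
each of which $P$ maps monotonically onto $[-1,1]$. Adjacent bands may touch, and $\alpha_1=\min S$. We put $\alpha_{k+1}=\infty$ and call the intervals $(\beta_j,\alpha_{j+1})$ *gaps*.

Let $g(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green's function of $[-1,1]$ with pole at infinity. Then $U=g\circ P$ is continuous on $\mathbb C$ and vanishes on $E$. Moreover,
$$U(z)=U(0)+\int\ln|1-z/y|\,d\mu(y),\qquad U(0)=\operatorname{arccosh}\big(1/e_k(S)\big), \tag{7}$$
where $d\mu=|P'|\,dy/(\pi\sqrt{1-P^2})$ on $E$. Each band has $\mu$-measure one.

*A comparison principle*

The next lemma says that a competing measure which has not run ahead of $n\mu$ before a band has mass less than $n$ on that band.

LEMMA 2. *Let $\nu$ be a finite positive measure without atoms and with compact support in $(0,\infty)$. Suppose that*
$$V(z)=V(0)+\int\ln|1-z/y|\,d\nu(y)$$
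*is continuous on $\mathbb C$ and vanishes on $E$. If $n>0$, $V(0)<nU(0)$, and*
$$\nu\big((0,\alpha_i)\big)\le n(i-1)\quad\text{for }1\le i\le j, \tag{8}$$
*then $\nu(I_j)<n$.*

*Proof.* Put $w=V-nU$ and $\rho=\nu-n\mu$. The function $w$ is continuous, subharmonic off $E$, zero on $E$, and negative at $0$. We first show that $w\le0$ in a complex neighborhood of $I_j$. We then compare the densities of $\nu$ and $n\mu$.

On the upper half-plane $\mathbb C_+$, define the analytic function
$$W(z)=w(0)+\int\operatorname{Log}(1-z/y)\,d\rho(y).$$
Its real part is $w$. Since $\rho$ has no atoms, dominated convergence shows that $W$ extends continuously to the real axis, with
$$\operatorname{Im}W(x)=-\pi h(x),\qquad h(x)=\rho\big((-\infty,x)\big).$$

*The sign of $w$ near $I_j$.* Suppose first that $\rho$ has total mass at most zero. Then $w-\delta U$ tends to $-\infty$ at infinity for each $\delta>0$. The maximum principle gives $w\le\delta U$, and so $w\le0$ everywhere.

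Otherwise, $w\to+\infty$ at infinity. Applying the mean value theorem between $0$ and the largest negative zero of $w$, we find $x_0<0$ with $w(x_0)<0$ and $w'(x_0)<0$. For small $\eta>0$, the points $x_0+i\eta$ therefore lie in one component $\Omega$ of the bounded open set
$$\{z\in\mathbb C_+:\ \operatorname{Re}W(z)<0,\ \operatorname{Im}W(z)<0\}.$$
The harmonic function $\operatorname{Re}W\cdot\operatorname{Im}W=\frac12\operatorname{Im}W^2$ is positive in $\Omega$ and vanishes at every nonreal boundary point. Hence it is positive at some real boundary point $x_1$. There $w(x_1)<0$ and $h(x_1)>0$.

The first of these inequalities shows that $x_1\notin E$. By (8), $h\le0$ to the left of $\alpha_1$ and in every gap preceding $I_j$. It follows that $x_1>\beta_j$.

Now $w$ is negative on $\Omega$ and on small discs about $x_0$ and $x_1$. We can therefore join $x_0$ to $x_1$ by a simple polygonal arc on which $w<0$, and which lies in $\mathbb C_+$ apart from its ends. This arc and its mirror image bound a domain containing $(x_0,x_1)\supset I_j$. The maximum principle, applied to that domain with $E$ removed, shows that $w\le0$ there.

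*The densities.* Since $\operatorname{Re}W=0$ on $I_j$, the function $W$ continues analytically across the interior of $I_j$ by reflection. At interior points, the Cauchy–Riemann equations give
$$\pi h'(x)=\frac{\partial}{\partial\eta}w(x+i\eta)\Big|_{\eta=0}\le0 .$$
If $h'$ vanished identically there, then $W$ would be constant, contrary to $w(0)<0=w(\alpha_1)$. Hence $\rho(I_j)<0$, which is the assertion. □

*Counting the alternation points*

THEOREM 1. *Let $S$ and $S'$ be finite subsets of $(0,\infty)$. Suppose that $e_k(S)\le\tau$, and that each component of $(\min S,\infty)\setminus S$ contains at most $r$ points of $S'$. Let $\theta_1,\dots,\theta_\ell$ be the points of $S'$ below $\min S$, and put*
$$a=\operatorname{arccosh}(1/\tau),\qquad \gamma=2\ell+\Big\lceil\frac1a\sum_{i=1}^{\ell}\ln\frac{4\min S}{\theta_i}\Big\rceil .$$
*Then for every integer $s\ge1$,*
$$e_N(S')\le 1/T_s(1/\tau)\quad\text{when } N= N_k+(\gamma+s-1)k .$$
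*In particular, $e_{N_k}(S')\le\tau$ if $\ell=0$.*

*Proof.* If $|S|\le k$, then $|S'|\le(r+1)k+\ell\le N$, and $e_N(S')=0$. Otherwise, form $P$, $E$, and $U$ as above, and note that $U(0)\ge a$. We assume that the conclusion fails, and show that the extremal polynomial of degree $N$ then has too few alternation points.

Apply the construction (7) to the set $E\cup S'$ and the degree $N$. This gives alternation points $z_0<\dots<z_N$, a function $V$ vanishing on $E$, and a measure $\nu$. The measure is carried by $[z_0,z_N]$ and has mass one between consecutive alternation points. By our assumption,
$$V(0)<sa\le sU(0).$$
Let $A_j$ be the number of alternation points below $\alpha_{j+1}$. Then $A_0\le\ell$, and
$$\nu\big((0,\alpha_{j+1})\big)\le A_j. \tag{9}$$
A band containing $n+1$ alternation points has $\nu$-measure at least $n$, and a gap contains at most $r$ alternation points. Hence, for an integer $n$,
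$$\nu(I_j)<n\quad\text{implies}\quad A_j\le A_{j-1}+n+r. \tag{10}$$

*Points below the first band.* If $\ell=0$, take $\tilde V=V$ and $\tilde\nu=\nu$. Otherwise, let $G$ be the Green's function of the complement of $E$ in the extended plane, and put
$$\tilde V(z)=V(z)+\int_{(0,\alpha_1)}G(z,y)\,d\nu(y).$$
Then $\tilde V$ vanishes on $E$. Up to a constant, it is the potential of the measure $\tilde\nu$ obtained by sweeping the part of $\nu$ in $(0,\alpha_1)$ onto $E$. Sweeping preserves mass and creates no atoms. It changes the potential on $E$ only by a constant, so $\tilde V$ is continuous by the continuity principle (see [11, Sections II.3 and II.4]).

To estimate $\tilde V(0)$, observe that all zeros of $P'$ are real and at least $\beta_1$. Thus $P$ is convex on $(-\infty,\beta_1]$. Extrapolation from $P(\alpha_1)=1$ and $P(\beta_1)=-1$ gives
$$\frac{\beta_1+\alpha_1}{\beta_1-\alpha_1}\le P(0)=\cosh U(0).$$
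Comparing $G$ with the Green's function of $I_1$ alone, we obtain, for $0<y<\alpha_1$,
$$G(0,y)\le g\Big(\frac{2\alpha_1\beta_1/y-\alpha_1-\beta_1}{\beta_1-\alpha_1}\Big)\le\ln\frac{4\alpha_1\cosh U(0)}{y}\le U(0)+\ln\frac{4\alpha_1}{y}.$$
The part of $\nu$ in $(0,\alpha_1)$ consists of at most $\ell$ pieces of mass at most one, each lying to the right of a different $\theta_i$. Therefore, whether or not $\ell=0$,
$$\tilde V(0)<(s+\gamma-\ell)\,U(0). \tag{11}$$
In addition, $\tilde\nu((0,\alpha_1))=0$, the bound (9) holds for $\tilde\nu$, and $\nu\le\tilde\nu$ on $E$.

*The induction.* Put $\gamma'=\gamma+s-1$. We claim that $A_j\le N_j+\gamma'j$ for $1\le j\le k$.

For $j=1$, apply Lemma 2 to $\tilde V$ with $n=s+\gamma-\ell$. By (10),
$$A_1\le\ell+n+r=N_1+\gamma'.$$
For $j\ge2$, take $n=n_j+\gamma'$, which is at least $s+\gamma-\ell$. By (9), the induction hypothesis, and (6),
$$\tilde\nu\big((0,\alpha_{i+1})\big)\le N_i+\gamma'i\le ni\quad\text{for }1\le i<j .$$
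Lemma 2 gives $\nu(I_j)<n$. Then (10) and (5) give the claim.

For $j=k$, the claim reads $N+1=A_k\le N_k+\gamma'k=N$, a contradiction. □

By eigenvalue interlacing, Theorem 1 applies to the spectra of any two positive definite matrices whose difference has rank at most $r$. If the second matrix exceeds the first by a positive semidefinite matrix, then $\ell=0$.

## 4. Extremal spectra

For a set $Y$ of $M$ positive numbers, define
$$\Lambda(Y)=\sum_{y\in Y}\ \prod_{y'\in Y\setminus\{y\}}\frac{y'}{|y'-y|}.$$
Lagrange interpolation at $Y$, evaluated at $0$, shows that
$$e_{M-1}(Y)\ge1/\Lambda(Y). \tag{12}$$
Put $\beta=(1+\tau)/(1-\tau)$. Let $Z_s$ be the set of $s+1$ extreme points of $T_s$, transplanted to $[1,\beta]$, with $Z_0=\{1\}$. Interpolating the transplanted polynomial gives $\Lambda(Z_s)=T_s(1/\tau)$.

Our examples consist of tight clusters at widely separated scales. It is familiar from the analysis of rounding errors [7] that a tight cluster of large eigenvalues can demand many roots of the residual polynomial. Here we arrange for the demand to follow (5).

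Fix $k$, and fix integers $\gamma$ and $q\ge0$, where $q=0$ unless $r=1$. Assume that $N_1+\gamma+q\ge1$, and that $n_j+\gamma\ge1$ for $j\ge2$. Let $M=N_k+\gamma k+q$, and let $t$ tend to infinity with everything else fixed. Put $x_1=1$. For $2\le j\le k$, put
$$x_j=t^{M^{j-1}},\qquad\delta_j=t^{-1}x_j^{1-j},\qquad C_j=\{\xi_j(1+i\delta_j):0\le i<n_j+\gamma\},$$
where $\xi_j$ is any number of exact order $x_j$.

LEMMA 3. (a) *If $S\subset[1,\beta]\cup C_2\cup\dots\cup C_k$, then $e_k(S)\le\tau$ for large $t$.*

(b) *Let $Y_1$ consist of $N_1+\gamma+q$ positive points that remain bounded. For $j\ge2$, let $Y_j$ consist of $C_j$ and $r$ extra points of exact order $x_j$. Suppose that each extra point is at distance at least a positive constant times $x_j^{1-q}$ from the other points of $Y_j$. Then $Y=\bigcup_jY_j$ has $M$ points, and*
$$\Lambda(Y)=(1+o(1))\Lambda(Y_1)+o(1).$$

*Proof.* The polynomial
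$$\Big(1-\frac{2y}{1+\beta}\Big)\prod_{j\ge2}\Big(1-\frac y{\xi_j}\Big)$$
is bounded in modulus by $\tau$ on $[1,\beta]$. On $C_j$ it is $O(\delta_jx_j^{j-1})=O(1/t)$. This proves (a).

The count in (b) follows from (5). In the product belonging to $y$, a point at a higher scale contributes a factor $1+o(1)$. This accounts for the terms with $y\in Y_1$.

Let $y\in Y_j$ with $j\ge2$. There are $B=N_{j-1}+\gamma(j-1)+q$ points at lower scales, and each contributes $O(x_{j-1}/x_j)$. Any number is at distance at least $\xi_j\delta_j/2$ from all but one point of $C_j$. Hence $n_j+\gamma-1$ of the other points of $Y_j$ contribute $O(1/\delta_j)$ each. The remaining $r$ points contribute $O(x_j^q)$ each.

By (6), $(j-1)(n_j+\gamma-1)\le B-q-1$. Since $rq=q$, the product is
$$O\big(x_{j-1}^{B}\,t^{\,n_j+\gamma-1}/x_j\big).$$
This tends to zero because $B+n_j+\gamma-1<M$. □

THEOREM 2. *The identity (4) holds for all integers $k,r\ge1$ and $N\ge0$, and for all $\tau\in(0,1)$.*

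*Proof.* The upper bound is trivial when $s=0$. Otherwise it follows from Theorem 1 with $\ell=0$.

For the lower bound, take $\gamma=s$, $q=0$, and $\xi_j=x_j$. Then $N\le M-1$. Let $H$ be the direct sum of $r$ copies of $\operatorname{diag}(\beta,x_2,\dots,x_k)$ and one diagonal matrix with spectrum $Z_s\cup C_2\cup\dots\cup C_k$. By Lemma 3(a), $e_k(H)\le\tau$ for large $t$.

Fix $R>1$. For large $t$, the numbers $R^i\beta,R^ix_2,\dots,R^ix_k$ strictly interlace the eigenvalues of the $i$th copy from above. By the classical converse of the interlacing theorem, they are the eigenvalues of a positive semidefinite rank-one update of that copy. Let $H'$ be the result of these $r$ updates.

The spectrum of $H'$ contains a set $Y$ as in Lemma 3(b), with
$$Y_1=Z_s\cup\{R\beta,\dots,R^r\beta\}.$$
By (12), $\liminf_{t\to\infty}e_N(H')\ge1/\Lambda(Y_1)$. As $R\to\infty$, the quantity $\Lambda(Y_1)$ tends to $\Lambda(Z_s)=T_s(1/\tau)$. □

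Two consequences deserve mention.

1. For $H$ itself, composition with $T_s$ gives $e_N(H)\le1/T_{\lfloor N/k\rfloor}(1/\tau)$. An update shifts this staircase by exactly $N_k-k$ steps and leaves its slope unchanged.
2. The answer is discontinuous at $\tau=0$. If 100 steps solve every system with matrix $H$ exactly, then 200 steps suffice after a rank-one update. If 100 steps attain a positive tolerance, however small, then 773 steps suffice to attain it again, and 772 may not.

## 5. Quadratic networks

We return to the matrix (2) and take $r=1$. Let $H^\circ$ be obtained from $H$ by deleting the row and column of one node. Since $L$ is unchanged when a constant is added to all components of $\lambda$, the iterations based on $H$ and $H^\circ$ reduce the same dual gap.

THEOREM 3. *Fix $\tau\in(0,1)$, let $a=\operatorname{arccosh}(1/\tau)$, and suppose that the free arcs connect all $m\ge2$ nodes.*

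(a) *If $K(H)=k$, then $K(H^\circ)\le N_k+k\big(3+a^{-1}\ln4m\big)$. If $K(H^\circ)=k$, then $K(H)\le N_k$.*

(b) *Taking the maximum over networks with $m$ nodes, over $D$, and over the deleted row, we have as $m\to\infty$*
$$\max\frac{K(H^\circ)}{K(H)}=\log_2m+\frac{\ln m}{a}+O(\log\log m),$$
$$\max\frac{K(H)}{K(H^\circ)}=\log_2m+O(\log\log m).$$

(c) *If $K(H)\le k$ and $H'$ results from freeing one more arc, then $K(H')\le N_k$. For every $k\ge2$, there is such a pair with $K(H')\ge N_k-k+1$.*

*Proof.* The upper bounds come from Theorem 1. The lower bounds all come from one family of networks.

*Upper bounds*

The eigenvalues of $H^\circ$ interlace those of $H$. Hence Theorem 1 applies with $\ell=0$ in passing from $H^\circ$ to $H$, and with $\ell\le1$ in the opposite direction.

Let $\omega$ be the least nonzero eigenvalue of $H$. If $v$ vanishes at the deleted node, then
$$v^THv\ge\omega\big(\|v\|^2-(\mathbf 1^Tv)^2/m\big)\ge\omega\|v\|^2/m .$$
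Thus $\theta_1\ge\omega/m$, and (a) follows. Lemma 1 and the inequality $k<m$ give the upper bounds in (b). The upper bound in (c) is Theorem 2, applied on the orthogonal complement of $\mathbf 1$.

*A family of networks*

Take a hub and $k$ groups of leaves, of sizes $m_1,\dots,m_k$. Join every leaf of group $j$ to the hub with conductance $x_j$.

By adding arcs within a set of $n$ leaves of group $j$, we can *plant* any $n-1$ eigenvalues that are at least $x_j$. The construction is of the type introduced by Soules [12]. Let $\Pi_i$ be the orthogonal projection onto the vectors of sum zero supported on leaves $i,\dots,n$. It is the Laplacian of a complete graph. For $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{n-1}$, the Laplacian
$$\sum_{i=1}^{n-1}(\sigma_i-\sigma_{i-1})\Pi_i$$
has eigenvalues $\sigma_0,\dots,\sigma_{n-1}$. Adding its arcs gives $H$ the eigenvalues $x_j+\sigma_i$ for $i\ge1$. Their eigenvectors are supported on the $n$ leaves, so changes made elsewhere do not affect them.

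Next consider the vector with value $1$ at the hub and $x_j/(x_j-y)$ on group $j$. It is an eigenvector of $H$ with eigenvalue $y>0$ when
$$\Phi(y):=1+\sum_{j=1}^k\frac{m_jx_j}{x_j-y}=0 .$$
As $t\to\infty$, the function $\Phi(x_j\zeta)$ converges to
$$1+\sum_{i>j}m_i+\frac{m_j}{1-\zeta},$$
together with its derivative, locally uniformly for $\zeta>1$. Hence $\Phi$ has roots
$$\phi_j=x_j(\zeta_j+o(1)),\qquad \zeta_j=1+\frac{m_j}{1+\sum_{i>j}m_i}.$$
The derivative $\Phi'$ is positive and of exact order $1/x_j$ on a fixed relative neighborhood of $\phi_j$. These $k$ roots are all the nonzero eigenvalues belonging to vectors that are constant on each group.

In each example below, the group sizes are chosen first, and $t$ is then taken large.

*Deletion slows the method*

For large $m$, put
$$k=\lfloor m/\ln^2m\rfloor,\qquad d=\lfloor a^{-1}\ln(m/\ln m)\rfloor,\qquad \gamma=d-2,\qquad q=2 .$$
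Group 1 consists of a special leaf and $d+2$ other leaves, on which we plant $Z_d$. For $j\ge2$, group $j$ has $n_j+\gamma+1$ leaves, on which we plant $C_j$ with $\xi_j=\phi_j$. This uses $O(m/\ln m)$ nodes. We put the remaining nodes in group $k$ and repeat one of its planted eigenvalues.

The nonzero eigenvalues of $H$ are the planted ones, the $\phi_j$, and $1$. Since $\zeta_1=1+m_1/(m-m_1)<\beta$, Lemma 3(a) gives $K(H)\le k$.

Delete the row of the special leaf. The vector used above, with that entry removed, is an eigenvector of $H^\circ$ when
$$\Phi(y)=\frac1{y(1-y)} .$$
For $j\ge2$, the right side is negative and of exact order $x_j^{-2}$ near $\phi_j$. The equation therefore has a root to the left of $\phi_j$, at a distance of exact order $x_j^{-1}$. This root is the extra point required by Lemma 3(b) with $q=2$.

The Rayleigh quotient of the vector of ones shows that $H^\circ$ also has an eigenvalue $\theta\le1/(m-1)$. Take $Y_1=Z_d\cup\{\theta\}$, which has $N_1+\gamma+q$ points. Since $T_d(1/\tau)=\cosh da\le m/\ln m$, we have
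$$\Lambda(Y_1)\le(1-\theta)^{-(d+1)}+\frac{\theta}{1-\theta}\,T_d(1/\tau).$$
The right side tends to $1$ as $m\to\infty$, uniformly in $t$. By Lemma 3(b) and (12), $K(H^\circ)\ge N_k+\gamma k+2$. Lemma 1 now yields the first formula in (b).

*Deletion speeds the method*

Keep the same $k$, and take $\gamma=q=0$. For $j\ge2$, take $m_j=n_j+1$ and plant $C_j$ with $\xi_j=x_j$. Put all remaining leaves in group 1, with no added arcs.

Delete the row of the hub. The eigenvalues of $H^\circ$ are the $x_j$ and the planted ones, so $K(H^\circ)\le k$. For $H$, use the $\phi_j$ as the extra points, and take $Y_1=\{1,\phi_1\}$. For large $m$ we have $\zeta_1>\beta$, and thus
$$\Lambda(Y_1)\to\frac{\zeta_1+1}{\zeta_1-1}<\frac1\tau .$$
Hence $K(H)\ge N_k$, which gives the second formula in (b).

*Freeing an arc*

Take $\gamma=-1$, $q=1$, and $m_1=3$, with no added arcs in group 1. For $j\ge2$, plant $C_j$ with $\xi_j=\phi_j$. Make group $k$ large enough that $\zeta_1<\beta$. Then $K(H)\le k$.

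Free an arc parallel to one arc of group 1, so that the conductance there rises from $1$ to some $R>\beta$. The equation for the eigenvalues becomes
$$\Phi(y)=\frac{(R-1)\,y}{(y-1)(y-R)} .$$
For $j\ge2$, it has a root to the right of $\phi_j$ at a distance of exact order one, whereas the diameter of $C_j$ tends to zero. This root is the extra point for $q=1$.

The equation also has a root $\psi>R$ that stays bounded, and $1$ remains an eigenvalue. With $Y_1=\{1,\psi\}$, we have
$$\Lambda(Y_1)\le\frac{R+1}{R-1}<\frac1\tau .$$
Therefore $K(H')\ge M=N_k-k+1$. □

Deleting the row can multiply the condition number by as much as order $m$. The usual estimate would then allow a slowdown of order $\sqrt m$. Theorem 3 shows that the slowdown is at most logarithmic for every connected network, however ill-conditioned.

Part (a) also holds with a fixed positive diagonal preconditioner $\mathcal P$. In that case, $m$ is replaced by $\operatorname{tr}\mathcal P/\mathcal P_{ii}$, where $i$ is the deleted node. To see this, repeat the proof for $\mathcal P^{-1/2}H\mathcal P^{-1/2}$, whose null vector is $\mathcal P^{1/2}\mathbf 1$.

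## 6. A change during the run

The preceding results compare two runs, each on a single quadratic. Li [10] proves finite termination of a conjugate gradient method for piecewise quadratic functions under a nondegeneracy assumption. For the unpreconditioned scheme of [8], a single degenerate bound can prevent termination.

PROPOSITION. *There is a network with $m=3$ nodes and one bounded arc on which the Polak–Ribière method, with exact line search and a restart every $m$ steps, fails to terminate for an open set of starting points.*

*Proof.* Take $b=0$ and $c=0$. Use unbounded arcs $(1,3)$, $(2,3)$, and $(1,2)$, with quadratic coefficients $1$, $1$, and $\frac12$. Add a second arc $(1,2)$ with coefficient $1$ and lower bound $0$. In the orthonormal coordinates
$$\xi=\frac{\lambda_1+\lambda_2-2\lambda_3}{\sqrt6},\qquad\eta=\frac{\lambda_1-\lambda_2}{\sqrt2},$$
we have $-L=\frac32\xi^2+\frac12C_0\eta^2$, where $C_0=5$ for $\eta<0$ and $C_0=7$ for $\eta>0$.

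Suppose that $\xi\eta\ne0$. At a restart, the search line has direction $(C\xi,C_0\eta)$ with $C=3$. At any other step, the new direction is orthogonal to the last change of gradient, and the last step is orthogonal to the current gradient. If the last step crossed the axis $\eta=0$, these two conditions again give the direction $(C\xi,C_0\eta)$. Now $C\in(5,7)$ is the secant slope of $\eta\mapsto C_0\eta$ over the last step.

The search line $\big(\xi(1-C\sigma),\eta(1-C_0\sigma)\big)$ meets the axis at $\sigma=1/C_0$. The derivative of $-L$ there is $-3C\xi^2(1-C/C_0)$. Hence the step crosses the axis if $C<C_0$, and stops short of it if $C>C_0$. In either case, the new gradient is nonzero and orthogonal to a vector with two nonzero components. Thus $\xi\eta\ne0$ persists.

Starting with $\xi\ne0$ and $\eta<0$, the successive signs of $\eta$ during one cycle are $-,+,-,-$. Every later cycle starts under the same conditions, so the solution $\xi=\eta=0$ is never reached. □

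To conclude, the worst-case cost of a positive semidefinite low-rank update between runs is given exactly by (4). The cost of deleting the redundant row is logarithmic, with the leading constant given in Theorem 3. These statements concern the worst right-hand side and exact arithmetic. The extremal examples are extremely ill-conditioned, and we make no claim that typical networks approach the bounds.
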